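# AVERAGED ALTERNATING REFLECTIONS FOR TWO DISJOINT CONVEX SETS IN NON-HILBERTIAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The averaged alternating reflections (AAR) method can be run with metric projections in any uniformly convex and uniformly smooth Banach space, but it may then fail for intersecting sets. We show that a gap between the sets restores convergence, provided the norm is regular at the gap vector $v$. Let the two closed convex sets be disjoint, and let the one projected onto first be bounded. Suppose that the norm is of class $C^{2,\alpha}$ near $v$ with $\alpha>1/2$ and that its square has a coercive Hessian at $v$. Then, from every starting point, the pairs of projections converge weakly to a best approximation pair. The exponent is sharp: for $\alpha=1/2$ the statement fails in a renorming of $\ell^2$. If both sets are bounded and the modulus of convexity is of power type, then any $\alpha>0$ and a merely definite Hessian ensure that all weak cluster points are best approximation pairs. This covers $L^p$, $2<p<\infty$, when $v\neq0$ almost everywhere.

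**Keywords:** Banach space, best approximation pair, Douglas–Rachford algorithm, duality map, gap vector, metric projection, reflection, weak convergence.

## 1 Introduction

Our standing assumptions are that

$$X\text{ is a uniformly convex and uniformly smooth real Banach space}\tag{1}$$

and that

$$A,B\subset X\text{ are nonempty, closed and convex, and }B\text{ is bounded.}\tag{2}$$

The convex set $D=B-A$ is then closed. Its element of least norm is the *gap vector* $v$, and $(a,b)\in A\times B$ is a *best approximation pair* if $b-a=v$. Let $P_A,P_B$ be the metric (nearest point) projectors, and put $R_A=2P_A-I$ and $R_B=2P_B-I$. The *averaged alternating reflections* (AAR) method of Bauschke, Combettes and Luke [3] is

$$x_0\in X,\qquad x_{n+1}=Tx_n,\qquad T=\tfrac12(R_AR_B+I).\tag{3}$$

Its output is the sequence of *shadow pairs* $(a_n,b_n)\in A\times B$, where

$$b_n=P_Bx_n,\qquad a_n=P_AR_Bx_n,\qquad d_n=b_n-a_n=x_n-x_{n+1}.\tag{4}$$

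In Hilbert space, (3) is an instance of the Douglas–Rachford algorithm [12], and its behavior is well understood.

**Fact 1.1** *If $X$ is a Hilbert space, the following hold.*

(i) *$d_n\to v$, and the weak cluster points of $((a_n,b_n))_{n\in\mathbb N}$ are best approximation pairs.*

(ii) *$((a_n,b_n))_{n\in\mathbb N}$ converges weakly.*

*Proof.* (i): [3, Theorem 3.13]. (ii): Svaiter [18] when $v=0$, and Bauschke and Moursi [4] in general. These results need only the existence of a best approximation pair in place of the boundedness of $B$. ☐

Neither the problem nor the method mentions an inner product. We therefore ask whether the AAR method finds best approximation pairs in other norms.

The outlook is poor at first sight. Fact 1.1 rests on nonexpansiveness, and in dimension at least three only inner product spaces have all their projectors nonexpansive [15]. The method can in fact fail for two intersecting compact sets in $L^p[0,1]$, for every $p\in\,]1,\infty[$ other than $2$ (Example 4.3).

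For disjoint sets, however, the iterates escape to infinity along $-v$. Both projections are eventually taken from far away, in nearly opposite directions, and they depend only on small pieces of the unit sphere around $\pm v/\|v\|$. If these pieces are close to an ellipsoid, the gap supplies the missing inner product. The difficulty is that the errors in this approximation need not be summable, even for analytic norms. We prove the following for $v\ne0$.

1. Suppose that both sets are bounded, the modulus of convexity is of power type, and the squared norm is $C^{2,\alpha}$ near $v$ for some $\alpha>0$, with a definite Hessian at $v$. Then the weak cluster points of the shadow pairs are best approximation pairs (Theorem 3.4). This applies to $L^p$, $2<p<\infty$, when $v\neq0$ a.e.
2. Suppose that the squared norm is $C^{2,\alpha}$ near $v$ with $\alpha>1/2$, with a coercive Hessian at $v$. Then all of Fact 1.1 holds (Theorem 3.6). Coercivity forces $X$ to be isomorphic to a Hilbert space, but the norm may be far from Hilbertian. The result applies to $\ell_m^p$, $1<p<\infty$, when $v$ has no zero coordinate.
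3. In infinite dimension, the weak convergence in item 2 can fail when $\alpha=1/2$ (Theorem 4.1).

We know of no earlier result of this kind for (3) in a non-Hilbertian norm. Fernández-León and Nicolae [10] treat intersecting sets in spaces of constant curvature. Badea and Seifert [1] give a Banach space version of the Douglas–Rachford method for a class of linear projections. Laude and Patrinos [11] analyze the iteration of a single anisotropic resolvent, a notion that includes metric projectors. Existence and uniqueness of best approximation pairs in normed spaces are studied in [16].

Section 2 describes the inner product attached to the gap. Section 3 contains the convergence theorems, and Section 4 tests their hypotheses. Section 5 treats finitely many sets.

**Notation.** We write $\Psi=\frac12\|\cdot\|^2$, and $J=\Psi'\colon X\to X^*$ is the duality map. As in [3], $E=A\cap(B-v)$ and $F=E+v$; both are nonempty. The modulus of convexity is *of power type* if there are $c>0$ and $q\ge2$ such that $\|x+y\|/2\le1-c\|x-y\|^q$ on the unit ball. Hölder exponents $\alpha$ lie in $]0,1]$. Weak convergence is written $\rightharpoonup$, and $\Delta z_k=z_{k+1}-z_k$. The constant $C$ may change from line to line but never depends on the running indices.

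## 2 The geometry of the norm at the gap vector

**Fact 2.1** *Let $K\subset X$ be nonempty, closed and convex.*

(i) *$J$ is continuous, $J(\lambda x)=\lambda Jx$ for $\lambda\in\mathbb R$, $\|Jx\|=\|x\|$, and $\langle Jx,x\rangle=\|x\|^2$.*

(ii) *$\|x+h\|=\|x\|+\langle Jx,h\rangle/\|x\|+o(1)$ as $\|x\|\to\infty$, uniformly for $h$ in bounded sets.*

(iii) *$P_K$ is well defined and continuous, and $\langle J(x-P_Kx),z-P_Kx\rangle\le0$ for all $z\in K$.*

(iv) *If $z_n\in K$ and $\limsup\|z_n\|\le\|P_K0\|$, then $z_n\to P_K0$.*

*Proof.* These are standard consequences of (1); see [7] and [14]. ☐

Suppose that $v\ne0$ and that the norm is $C^{2,\alpha}$ near $v$. We then set

$$H=\Psi''(v)\colon X\to X^*,\qquad (x\,|\,y)=\langle Hx,y\rangle,\qquad |x|=\sqrt{(x\,|\,x)}.\tag{5}$$

The form $(\cdot\,|\,\cdot)$ is bounded, symmetric and positive semidefinite. We call $H$ *definite* if $|\cdot|$ is a norm, and *coercive* if this norm is equivalent to $\|\cdot\|$. The two notions agree in finite dimension. The next result shows in particular that $v$ is also a gap vector for $|\cdot|$.

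**Proposition 2.2** *Suppose that $v\neq0$ and that the norm is $C^{2,\alpha}$ near $v$.*

(i) *$Hv=Jv$ and $|v|=\|v\|$.*

(ii) *If $d\in D$, then $(v\,|\,d-v)\ge0$ and $|d-v|^2\le|d|^2-|v|^2$.*

(iii) *If $\tau>0$ and $\|x/\tau-v\|$ is small enough, then $\|\Psi''(x)-H\|\le C\|x/\tau-v\|^\alpha$.*

*Proof.* (i): Differentiate $J(\lambda v)=\lambda Jv$ at $\lambda=1$. (ii): Combine (i) with Fact 2.1(iii) for $K=D$ and $x=0$, and expand $|(d-v)+v|^2$. (iii): By homogeneity, $\Psi''(x)=\Psi''(x/\tau)$. ☐

**Example 2.3** Let $1<p<\infty$ and $N=\|\cdot\|$. Wherever $N$ is $C^2$,

$$\Psi''=NN''+N'\otimes N'\quad\text{and}\quad (N^p)''=pN^{p-2}\big(NN''+(p-1)N'\otimes N'\big).$$

Both summands are positive semidefinite, so $H$ dominates a positive multiple of $(N^p)''(v)$.

(i) Let $X=L^p$ with $p>2$. Its modulus of convexity is of power type $p$, and $(N^p)''(x)(h,h)=p(p-1)\int|x|^{p-2}h^2$. By Hölder's inequality, the norm is locally $C^{2,\alpha}$ away from $0$, with $\alpha=\min\{1,p-2\}$. Moreover, $H$ is definite if $v\ne0$ a.e.

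(ii) Let $X=\mathcal H^m$, where $\mathcal H$ is a Hilbert space, with $\|x\|^p=\sum_j\lambda_j\|x_j\|^p$ and all $\lambda_j>0$. If no component of $v$ vanishes, then $N^p$ is $C^\infty$ near $v$ and has a coercive Hessian there. Hence $H$ is coercive.

## 3 The AAR method

We fix $x_0\in X$, keep the notation (3)–(4), and introduce the two residuals

$$u_n=b_n-x_n\quad\text{and}\quad w_n=R_Bx_n-a_n.$$

**Proposition 3.1** *Let $n\in\mathbb N$ and $(a,b)\in A\times B$, and put $d=b-a$.*

(i) *$w_n=b_n-x_{n+1}=u_n+d_n$, and $u_{n+1}=w_n+\Delta b_n=u_n+b_{n+1}-a_n$.*

(ii) *$\langle Ju_n,b_n-b\rangle\le0$ and $\langle Jw_n,a-a_n\rangle\le0$.*

(iii) *$\langle Ju_n,d_n-d\rangle\le\langle Jw_n-Ju_n,a_n-a\rangle$.*

*Proof.* (i) follows from (4), and (ii) from Fact 2.1(iii). Adding the inequalities in (ii) gives (iii). ☐

We first locate the iterates, which requires no second derivative. The argument is of the kind used for approachability [5] and for incremental convex approximation in smooth spaces [9].

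**Proposition 3.2** *We have $x_n/n\to-v$ and $u_n/n\to v$.*

*Proof.* Take $e\in E$ and put $f=e+v$. The points $b_{n+1}$ and $a_n$ are nearest to $x_{n+1}$ and to $R_Bx_n=u_n+b_n$, respectively. Hence

$$\|u_{n+1}\|\le\|b_n-x_{n+1}\|=\|w_n\|\le\|u_n+b_n-e\|.\tag{6}$$

By Proposition 3.1(ii),

$$\langle Ju_n,b_n-e\rangle\le\langle Ju_n,f-e\rangle\le\|u_n\|\,\|v\|.\tag{7}$$

Let $\varepsilon>0$. As $B$ is bounded, (6), (7) and Fact 2.1(ii) provide $R$ such that $\|u_{n+1}\|\le\max\{R,\|u_n\|+\|v\|+\varepsilon\}$ for all $n$. Thus $\limsup\|u_n\|/n\le\|v\|$. The points

$$\bar d_n=\frac1n\sum_{k<n}d_k=\frac{x_0-x_n}{n}=\frac{u_n}{n}+O(1/n)\tag{8}$$

belong to $D$, so Fact 2.1(iv) yields $\bar d_n\to v$. ☐

**Remark 3.3** By (8), the Cesàro means of the shadow pairs are bounded, and their weak cluster points are best approximation pairs. This holds under (1)–(2) alone. Examples 4.3 and 4.4 show that the shadow pairs themselves require more.

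**Theorem 3.4 (cluster points)** *Suppose that $A$ and $B$ are bounded and disjoint, that the modulus of convexity of $X$ is of power type, and that the norm is $C^{2,\alpha}$ near $v$ for some $\alpha>0$. Then the following hold.*

(i) *$|d_n-v|=O(n^{-\gamma})$ for some $\gamma>0$.*

(ii) *If $H$ is definite, every weak cluster point of $((a_n,b_n))_{n\in\mathbb N}$ is a best approximation pair.*

(iii) *If $H$ is coercive, then $d_n\to v$.*

*Proof.* The seminorm $|\cdot|$ is weakly lower semicontinuous and $A\times B$ is weakly closed. So (ii) and (iii) follow from (i), which we prove in four steps.

*Step 1: linearization of $J$ along the orbit.* By Propositions 3.2 and 2.2(iii), $\Psi''$ is uniformly bounded on the segments $[u_n,u_n+b_n-e]$ for large $n$. Hence (6) and (7) give

$$\|u_{n+1}\|^2\le\|u_n\|^2+2\|u_n\|\|v\|+C.$$

Therefore $\|u_{n+1}\|\le\|u_n\|+\|v\|+C/n$ for large $n$, and $\|\bar d_n\|\le\|v\|+O(n^{-1}\log n)$. The midpoint of $\bar d_n$ and $v$ lies in $D$, so its norm is at least $\|v\|$. Applying the power type inequality to $\bar d_n/\|\bar d_n\|$ and $v/\|\bar d_n\|$, we get $\|\bar d_n-v\|^q=O(n^{-1}\log n)$. Thus $\|u_n/n-v\|=O(n^{-1/(2q)})$.

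Put $\beta=\alpha/(2q)$. The vectors $w_k-u_k=d_k$ and $\Delta u_k=d_{k+1}+\Delta a_k$ are bounded. Proposition 2.2(iii) therefore yields, for all $k\ge1$,

$$\|Jw_k-Ju_k-Hd_k\|+\|Ju_{k+1}-Ju_k-H(d_{k+1}+\Delta a_k)\|\le Ck^{-\beta}.\tag{9}$$

For $(a,b)\in A\times B$ and $d=b-a$, define

$$\Lambda_k=\langle Ju_k,d_k-d\rangle-(d_k\,|\,a_k-a),\qquad \Gamma_k=(d_k-d\,|\,a_k-a).$$

By Proposition 3.1(iii) and (9),

$$\Lambda_k\le Ck^{-\beta}.\tag{10}$$

Here and below, $C$ does not depend on $(a,b)$.

*Step 2: two inequalities.* Put $g_k=|d_k|^2-|v|^2$, so that $g_k\ge|d_k-v|^2$ by Proposition 2.2(ii). Use (10) at index $k$ with the pair $(a_{k+1},b_{k+1})$, and at index $k+1$ with the pair $(a_k,b_k)$. This gives

$$\langle Ju_k,\Delta d_k\rangle\ge(d_k\,|\,\Delta a_k)-Ck^{-\beta},\qquad
\langle Ju_{k+1},\Delta d_k\rangle\le(d_{k+1}\,|\,\Delta a_k)+Ck^{-\beta}.\tag{11}$$

Subtracting and using (9), we find $(d_{k+1}\,|\,\Delta d_k)\le Ck^{-\beta}$, that is,

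$$g_{k+1}-g_k+|\Delta d_k|^2\le Ck^{-\beta}.\tag{12}$$

Now fix $(a,b)$. By (9) and the first inequality in (11),

$$\begin{aligned}\Delta\Lambda_k&=\langle Ju_{k+1}-Ju_k,d_{k+1}-d\rangle+\langle Ju_k,\Delta d_k\rangle-(d_k\,|\,\Delta a_k)-(\Delta d_k\,|\,a_{k+1}-a)\\
&\ge(d_{k+1}+\Delta a_k\,|\,d_{k+1}-d)-C|\Delta d_k|-Ck^{-\beta}.\end{aligned}$$

Since $\Delta\Gamma_k=(d_{k+1}-d\,|\,\Delta a_k)+(\Delta d_k\,|\,a_k-a)$, it follows that

$$\Delta\Lambda_k-\Delta\Gamma_k\ge\tfrac12\big(|d_{k+1}|^2-|d|^2\big)-C|\Delta d_k|-Ck^{-\beta}.$$

Summing, and bounding $\Lambda_n$ by (10), we obtain for $1\le m<n$

$$\frac12\sum_{k=m+1}^n\big(|d_k|^2-|d|^2\big)\le\Gamma_m-\Lambda_m-\Gamma_n+C\sum_{k=m}^{n-1}\big(|\Delta d_k|+k^{-\beta}\big).\tag{13}$$

*Step 3: averages.* By (12), $\sum_{k<n}|\Delta d_k|^2=O(n^{1-\beta})$, whence $\sum_{k<n}|\Delta d_k|=O(n^{1-\beta/2})$. In (13), take $m=1$ and a best approximation pair $(a,b)$. As $(\Gamma_n)$ is bounded,

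$$\sum_{k\le n}g_k=O(n^{1-\beta/2}).\tag{14}$$

Next take $(a,b)=(a_m,b_m)$. Then $\Gamma_m=\Lambda_m=0$ and $|\Gamma_n|\le C\sum_{k=m}^{n-1}|\Delta d_k|$. If $g_m\le g_n$, then (12) gives $\sum_{k=m}^{n-1}|\Delta d_k|^2\le C(n-m)m^{-\beta}$. By (13) and the Cauchy–Schwarz inequality,

$$g_m\le g_n\quad\Rightarrow\quad\sum_{k=m+1}^n(g_k-g_m)\le C(n-m)\,m^{-\beta/2}.\tag{15}$$

*Step 4: from averages to the last term.* Fix $n\ge2$. For real $\ell\in\,]0,n/2]$, let

$$\mu(\ell)=\min\{g_k: n-\ell\le k\le n\}.$$

We claim that

$$\mu(\ell/2)\le\mu(\ell)+Cn^{-\beta/2}.\tag{16}$$

Let the minimum $\mu(\ell)$ be attained at $m$. If $m\ge n-\ell/2$, the claim is clear. Otherwise (15) applies. All terms of its sum are nonnegative, and at least $\ell/2$ of them are no smaller than $\mu(\ell/2)-\mu(\ell)$. Since $n-m\le\ell$ and $m\ge n/2$, we obtain (16).

For $\ell<1$ we have $\mu(\ell)=g_n$, while $\mu(n/2)=O(n^{-\beta/2})$ by (14). Applying (16) $\lceil\log_2n\rceil$ times gives $g_n=O(n^{-\beta/2}\log n)$, which proves (i). ☐

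**Corollary 3.5** *Let $A$ and $B$ be bounded and disjoint in $L^p$, where $2<p<\infty$. Then $\int|v|^{p-2}(d_n-v)^2\to0$. If $v\ne0$ a.e., every weak cluster point of the shadow pairs is a best approximation pair.*

*Proof.* Combine Theorem 3.4 with Example 2.3(i). ☐

We turn to convergence of the whole sequence. The function $V_n$ below is modeled on the primal–dual Fejér quantity of [18] and [4], with the dual part replaced by a Bregman distance [6]. The last step is Opial's argument [13].

**Theorem 3.6 (weak convergence)** *Suppose that $A\cap B=\varnothing$, that the norm is $C^{2,\alpha}$ near $v$ for some $\alpha>1/2$, and that $H$ is coercive. Then the following hold.*

(i) *$(x_n+nv)_{n\in\mathbb N}$ is bounded and $\sum_n\|d_n-v\|^2<\infty$.*

(ii) *$((a_n,b_n))_{n\in\mathbb N}$ and $((P_Ab_n,b_n))_{n\in\mathbb N}$ converge weakly to the same best approximation pair.*

*Proof.* We measure vectors, functionals and operators with the equivalent Hilbert norm $|\cdot|$. Put $\rho=\Psi-\frac12|\cdot|^2$, so that $J=H+\rho'$. The function $\rho$ is homogeneous of degree two, and $\rho$ and $\rho'$ vanish on $\mathbb Rv$ by Proposition 2.2(i). Set

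$$y_n=u_n-nv,\qquad s_n=\Delta y_n=b_{n+1}-a_n-v,\qquad t_n=\Delta b_n=u_{n+1}-w_n,$$

and $r_n=|v|+|y_n|+|s_n|+|t_n|$. By Proposition 3.2, $r_n=o(n)$. From now on $n$ is large.

The ball with center $nv$ and radius $r_n$ contains $(n+1)v$, $u_n$, $u_n+v$, $u_{n+1}$ and $w_n$. By Proposition 2.2(iii), there is a constant $L$ such that, on this ball,

$$|\rho''|\le\varepsilon_n:=L(r_n/n)^\alpha,\qquad\text{and }\varepsilon_n\to0.\tag{17}$$

Let $\tau\in[n,n+1]$ and $x=\tau v+y_n$. Taylor's formula at $\tau v$ gives $|\rho'(x)|\le\varepsilon_n|y_n|$ and $|\rho(x)|\le\frac12\varepsilon_n|y_n|^2$. Euler's identity reads

$$\tau\langle\rho'(x),v\rangle=2\rho(x)-\langle\rho'(x),y_n\rangle.$$

Dividing by $\tau$ and integrating over $[n,n+1]$, we get $|\rho(u_n+v)-\rho(u_n)|\le2\varepsilon_n|y_n|^2/n$. Since $u_n+v=u_{n+1}-s_n$, Taylor's formula at $u_{n+1}$ now yields

$$\langle\rho'(u_{n+1}),s_n\rangle\ge\rho(u_{n+1})-\rho(u_n)-\frac{2\varepsilon_n}{n}|y_n|^2-\frac{\varepsilon_n}2|s_n|^2.\tag{18}$$

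Fix $e\in E$, put $f=e+v$, and define

$$V_n=V_n(e)=\tfrac12|b_n-e|^2+\tfrac12|y_n|^2+\rho(u_n).$$

By Proposition 2.2(ii) and the above bound on $\rho$,

$$V_n\ge\tfrac12|v|^2+\tfrac14|y_n|^2.\tag{19}$$

Propositions 3.1(ii) and 2.2(ii) show that each of the numbers

$$\langle Ju_{n+1},b_{n+1}-f\rangle,\quad\langle Jw_n,e-a_n\rangle,\quad\langle Ju_{n+1}-Ju_n,t_n\rangle,\quad-(n+1)(v\,|\,s_n)$$

is nonpositive. As $b_{n+1}-f=s_n+a_n-e$, adding them gives

$$\langle Ju_{n+1}-(n+1)Hv,s_n\rangle+\langle Ju_{n+1}-Jw_n,a_n-e\rangle+\langle Ju_{n+1}-Ju_n,t_n\rangle\le0.$$

Insert $J=H+\rho'$, and use (17) together with $\Delta u_n=b_{n+1}-a_n=v+s_n$. With $M=|v|+\sup_{b\in B}|b-f|$, the result is

$$\begin{aligned}(y_{n+1}\,|\,s_n)+(b_{n+1}-e\,|\,t_n)+\langle\rho'(u_{n+1}),s_n\rangle&\le\varepsilon_n|t_n|\big(|a_n-e|+|v+s_n|\big)\\&\le\varepsilon_n|t_n|\big(M+2|s_n|\big).\end{aligned}\tag{20}$$

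Write $\Sigma_n=|s_n|^2+|t_n|^2$. The first two terms of (20) add up to the increment of $\frac12|y_n|^2+\frac12|b_n-e|^2$ plus $\frac12\Sigma_n$. Hence (18), (19) and the inequality $M\varepsilon_n|t_n|\le\frac18|t_n|^2+2M^2\varepsilon_n^2$ give

$$V_{n+1}-V_n+\tfrac12\Sigma_n\le\frac{8\varepsilon_n}{n}V_n+\Big(\frac18+\frac32\varepsilon_n\Big)\Sigma_n+2M^2\varepsilon_n^2.$$

Since $r_n\ge|v|>0$ and $\alpha\le1$, we have $\varepsilon_n^2\le Cn^{-2\alpha}r_n^2\le Cn^{-2\alpha}(V_n+\Sigma_n)$. For large $n$, therefore,

$$V_{n+1}+\tfrac14\Sigma_n\le(1+\eta_n)V_n,\qquad\text{where }\eta_n=8\varepsilon_n/n+Cn^{-2\alpha}.\tag{21}$$

We use (21) twice. First, $\eta_n\le1/n$ eventually, because $2\alpha>1$. Thus $V_n$ and $\Sigma_n$ are $O(n)$, so that $r_n=O(\sqrt n)$ and $\varepsilon_n=O(n^{-\alpha/2})$. It follows that $\sum\eta_n<\infty$. Returning to (21), we conclude that $(V_n)$ converges and that $\sum\Sigma_n<\infty$. This proves (i), since $x_n+nv=b_n-y_n$ and $d_n-v=s_n-t_n$.

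By (i), every weak cluster point of the bounded sequence $(b_n)$ lies in $F$. Let $f,f'$ be two of them. The sequence $V_n(f'-v)-V_n(f-v)$ converges, and it differs from $(b_n\,|\,f-f')$ by a constant. Hence $(f\,|\,f-f')=(f'\,|\,f-f')$, and $f=f'$. Thus $b_n\rightharpoonup f$ and $a_n\rightharpoonup f-v$. Finally, $b_n-P_Ab_n$ lies in $D$ and has norm at most $\|d_n\|$, so it tends to $v$ by Fact 2.1(iv). ☐

## 4 The role of the hypotheses

### 4.1 The exponent 1/2

We start from a Hilbert space orbit made of infinitely many slow planar spirals, as in [2, Section 6]. We add a direction along which both sets are invariant, and we bend the norm so that each spiral pushes the shadows in that direction.

**Theorem 4.1** *The real space $\ell^2$ has an equivalent norm with the following properties.*

(i) *It satisfies (1), its modulus of convexity is of power type, and it is locally $C^{2,1/2}$ away from $0$. The Hessian of its square is coercive at every nonzero point.*

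(ii) *There are disjoint bounded closed convex sets $A,B$ and a point $x_0$ for which $(P_Bx_n)_{n\in\mathbb N}$ has two distinct strong cluster points.*

*Proof. Step 1: the norm.* Let $X=\mathbb R\times\ell^2(\mathbb C)\times\mathbb R$, viewed as a real Hilbert space with points $x=(t,y,\xi)$. In this proof, $|\cdot|$ denotes the usual Hilbert norms. For signs $\sigma_k=\pm1$ to be chosen later, let

$$Q(y)=\sum_{k\ge1}\sigma_k\operatorname{Re}y_k\operatorname{Im}y_k.$$

Take a $C^\infty$ function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty[$. Define

$$\gamma(x)=\operatorname{sgn}(t)\,\chi\Big(\frac{|y|^2}{t^2}\Big)\chi\Big(\frac{\xi^2}{|y|^2}\Big)\frac{Q(y)}{\sqrt{|t||y|}}$$

if $t\ne0$ and $y\ne0$, and $\gamma(x)=0$ otherwise. This function is odd and homogeneous of degree one. For $\varepsilon\in\,]0,1]$, set

$$\Psi(x)=\tfrac12\big(t^2+|y|^2+(\xi-\varepsilon\gamma(x))^2\big)=\tfrac12|x|^2-\varepsilon G(x),\qquad G=\xi\gamma-\tfrac\varepsilon2\gamma^2.\tag{22}$$

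Let $\delta(x)=|(y,\xi)|$. On $\{\delta>0\}$ the function $\gamma$ is $C^\infty$, and it vanishes outside the region $|\xi|\le2|y|\le4|t|$. In that region $|t|$ is comparable to $|x|$ and $|y|$ is comparable to $\delta(x)$. Each differentiation costs at most a factor $C/|y|$. Hence, for $\delta(x)>0$ and $0\le j\le3$,

$$|\gamma^{(j)}(x)|\le C|x|^{-1/2}\delta(x)^{3/2-j},\qquad|G^{(j)}(x)|\le C|x|^{-1/2}\delta(x)^{5/2-j},\tag{23}$$

with $C$ independent of $\varepsilon$ and of the signs.

It follows that $G$ is $C^1$ on $X$ and $C^2$ away from $0$, with $G'$ and $G''$ vanishing where $\delta=0$, and that $G''$ is bounded. Moreover, $G''$ is locally $\frac12$-Hölder away from $0$. Indeed, let $x\neq x'$ be nearby points with $\delta(x)\ge\delta(x')$. If $|x-x'|\le\delta(x)/2$, use (23) with $j=3$ on the segment $[x,x']$. Otherwise, use it with $j=2$ at both endpoints.

Fix $\varepsilon$, independently of the signs, so small that $\frac12I\le\Psi''\le\frac32I$ away from $0$. Then $\Psi$ is even, homogeneous of degree two and strongly convex, and it has a Lipschitz gradient. Thus $\|x\|=\sqrt{2\Psi(x)}$ is an equivalent norm satisfying (i).

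Note that $\|(t,y,\xi)\|^2\ge t^2+|y|^2$. If $t>0$ and $|y|\le t$, equality holds for

$$\xi=\varepsilon Q(y)/\sqrt{t|y|}\qquad(\xi=0\text{ if }y=0),\tag{24}$$

because this value satisfies $|\xi|\le|y|$.

*Step 2: the orbit.* Put $N_k=2^{4^k}$, $\theta_k=1/N_k$ and $c_k=\frac12k^{-2/3}$. Then $c=(c_k)_{k\geq1}$ satisfies $|c|\le1$. We first use the unbounded sets

$$A=\{(0,y,\xi):(\forall k)\ y_k\in \mathrm e^{i\theta_k}\mathbb R\},\qquad B=\{(1,y,\xi):(\forall k)\ y_k\in\mathbb R\},$$

whose gap vector is $v=(1,0,0)$. Let $x_0=(0,c,0)$.

The coordinate $\xi$ is free in both sets. Consequently, whenever (24) applies, the first two components of a projection residual are those of the orthogonal projection, and the third is given by (24). By induction,

$$x_n=(-n,z_n,\xi_n),\qquad z_{n,k}=c_k(\mathrm e^{i\theta_k}\cos\theta_k)^n.$$

Indeed, $Q$ vanishes on purely imaginary sequences, so

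$$u_n=(n+1,-i\operatorname{Im}z_n,0),\qquad b_n=(1,\operatorname{Re}z_n,\xi_n),\qquad R_Bx_n=(n+2,\bar z_n,\xi_n).$$

The first component of $w_n$ is $n+2$. Its second component has entries $-i\mathrm e^{i\theta_k}r_{n,k}$, where

$$r_{n,k}=\operatorname{Im}(\mathrm e^{i\theta_k}z_{n,k})=c_k\cos^n\theta_k\,\sin((n+1)\theta_k).$$

The sequence $r_n=(r_{n,k})_k$ satisfies $0<|r_n|\le1$. Now $x_{n+1}=b_n-w_n$ has the announced form, and (24) gives

$$\xi_{n+1}-\xi_n=\sum_k\sigma_km_{n,k},\qquad m_{n,k}=\frac{\varepsilon\sin\theta_k\cos\theta_k\;r_{n,k}^2}{\sqrt{(n+2)|r_n|}}\ge0.\tag{25}$$

The numbers $m_{n,k}$ do not depend on the signs.

*Step 3: the total push $M_k=\sum_nm_{n,k}$ is of order $1/k$.* Since $|r_n|\ge|r_{n,k}|$ and $\cos\theta_k\le\exp(-\theta_k^2/2)$,

$$m_{n,k}\le\frac{\theta_k\exp(-3n\theta_k^2/4)}{k\sqrt{n+2}}.\tag{26}$$

Comparison with an integral shows that

$$\sum_n\frac{\theta_k\exp(-n\theta_k^2/4)}{\sqrt{n+2}}\le C.\tag{27}$$

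Thus $M_k\le C/k$.

For the lower bound, let $N_k^2\le n<2N_k^2$. If $j<k$, then $|r_{n,j}|\le c_j\exp(-N_k/2)\le2c_j/N_k$. If $j>k$, then $|r_{n,j}|\le c_j(n+1)\theta_j\le2c_j/N_k$. Hence $|r_n|\le c_k+2/N_k\le2c_k$. In the same range,

$$\cos^n\theta_k\ge\big(1-1/(2N_k^2)\big)^{2N_k^2}\ge1/4.$$

Finally, the sum of $\sin^2((n+1)\theta_k)$ over this range is at least $N_k^2/2-1/(2\sin\theta_k)\ge N_k^2/4$. Therefore

$$M_k\ge\varepsilon\cdot\frac{\theta_k}{2}\cdot\frac{c_k^2}{16}\cdot\frac{N_k^2}{4}\cdot\frac1{\sqrt{6N_k^2c_k}}\ge\frac1{Ck}.$$

*Step 4: the signs.* We have $M_k\to0$ and $\sum M_k=\infty$. We can therefore choose the signs so that $S_K=\sum_{k\le K}\sigma_kM_k$ satisfies $\liminf S_K=0$ and $\limsup S_K=1$. Let $n_K=N_K^3$. By (26) and (27),

$$\omega_K:=\sum_{k\le K}\sum_{n\ge n_K}m_{n,k}+\sum_{k>K}\sum_{n<n_K}m_{n,k}\le CK\exp(-N_K/2)+CN_K^{3/2}N_K^{-4}\to0.$$

For $n_K\le n\le n_{K+1}$, (25) gives $|\xi_n-S_K|\le\omega_K+M_{K+1}+\omega_{K+1}$. Hence $\liminf\xi_n=0$ and $\limsup\xi_n=1$. Since $z_n\to0$ by dominated convergence, both $(1,0,0)$ and $(1,0,1)$ are strong cluster points of $(b_n)$.

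The sequences $(b_n)$ and $(a_n)=(b_n+\Delta x_n)$ are bounded. Intersect $A$ and $B$ with a closed ball that contains them, as well as $0$ and $v$. This changes neither the orbit nor the gap vector, and (ii) follows. ☐

### 4.2 Disjointness, nondegeneracy and boundedness

**Lemma 4.2** *Equip $Y=\mathbb C^2$ either with $\|\cdot\|_p$, where $1<p<\infty$ and $p\ne2$, or with $(\|\cdot\|_4^2+\kappa\|\cdot\|_2^2)^{1/2}$, where $\kappa>0$ is small. For complex lines $U,W$ through $0$, the operator $T_0=\frac12(R_UR_W+I)$ is complex linear. Each of the following occurs for some $U\neq W$.*

(i) *The eigenvalues of $T_0$ satisfy $|\lambda_1|>1>|\lambda_2|$.*

(ii) *$T_0z=\lambda z$ for some $\lambda$ and $z$ with $|\lambda|=1$ and $P_Wz\ne0$.*

*Proof.* For $x\ne0$, let $\phi_x$ be the complex linear functional of norm $1/\|x\|$ with $\phi_x(x)=1$. Every complex line through $0$ is of the form $\ker\phi_x$, and its projector is $z\mapsto z-\phi_x(z)x$.

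Take linearly independent $x,y$, and put $U=\ker\phi_x$, $W=\ker\phi_y$ and $\mu=\phi_x(y)\phi_y(x)$. Strict convexity gives $|\mu|<1$, and in particular $U\ne W$. We have $\operatorname{tr}T_0=2\mu$ and $\det(2T_0-I)=1$. So $\det T_0=\mu$, and the eigenvalues are $\mu\pm i\sqrt{\mu(1-\mu)}$.

For $\|\cdot\|_p$, choose $x=(1,1)$ and $y=(1,\mathrm e^{(1+i)s})$ with $s>0$. Then

$$1-\mu=\frac{(\mathrm e^{(1+i)s}-1)(\mathrm e^{(p-1-i)s}-1)}{2(1+\mathrm e^{ps})}=\frac{\zeta^2s^2}4+O(s^3),\qquad\text{where }\zeta^2=p+(p-2)i.$$

The eigenvalues are $1\pm i\zeta s/2+O(s^2)$. As $\zeta\notin\mathbb R$, (i) holds for small $s$. By continuity in $\kappa$, it also holds for the second norm.

The spectral radius of $T_0$ is continuous on the connected set of independent pairs $(x,y)$, and it vanishes when $\phi_x(y)=0$. It thus equals $1$ for some pair. Let $z$ be an eigenvector for an eigenvalue of modulus $1$. If $P_Wz=0$, then $z\in\mathbb Cy$ and $T_0z=\phi_x(z)x$, which is impossible. ☐

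**Example 4.3 (intersecting sets)** In Lemma 4.2(ii), start from $x_0=z$. The shadow pairs are bounded, and $b_n=\lambda^nP_Wz$. Intersecting $U$ and $W$ with a large closed ball gives compact convex sets $A_1,B_1$ with the same orbit. No cluster point of $(b_n)$ lies in $A_1\cap B_1=\{0\}$.

The second norm of the lemma is real analytic away from $0$, and its square has a coercive Hessian there. So smoothness does not replace disjointness. Furthermore, $\mathbb C$ embeds isometrically in real $L^p[0,1]$, by sending $z$ to a fixed multiple of $\omega\mapsto\operatorname{Re}(z\mathrm e^{2\pi i\omega})$. Using disjoint subintervals, we can place the example for $\|\cdot\|_p$ in $L^p[0,1]$.

**Example 4.4 (irregular gap vectors)** Let $X=\mathbb R\oplus_rY$ with $1<r<\infty$, and take $A=\{0\}\times A_1$, $B=\{1\}\times B_1$ and $x_0=(0,z)$. Then $v=(1,0)$ and $F=\{(1,0)\}$, whereas $b_n=(1,\lambda^nP_Wz)$.

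(i) With the first norm and $r=p$, the space $X$ embeds isometrically in $L^p[0,1]$. Hence, for every $p>2$, the condition that $v\ne0$ a.e. cannot be dropped from Corollary 3.5.

(ii) With the second norm and $r=2$, the function $\Psi$ is strongly convex and has a Lipschitz gradient. Hence $C^{2,\alpha}$ cannot be replaced by $C^{1,1}$ in the assertion on cluster points.

**Example 4.5 (two unbounded sets)** Equip $\mathbb R\times\mathbb C^2$ with $(\|\cdot\|_4^2+\kappa\|\cdot\|_2^2)^{1/2}$. Let $A=\{0\}\times U$ and $B=\{1\}\times W$, with $U,W$ as in Lemma 4.2(i). A best approximation pair exists, and all hypotheses of Theorem 3.6 hold except the boundedness of $B$. Projectors onto subspaces are continuous and homogeneous, so

$$T(t,y)=\big(t-1,\;T_0y+o(\|y\|)\big)\quad\text{as }(|t|+1)/\|y\|\to0.$$

Let $y',y''$ be the coordinates of $y$ along eigenvectors for $\lambda_1,\lambda_2$, and fix $\lambda\in\,]1,|\lambda_1|[$. There is $\eta>0$ with the following property. If $|y''|\le|y'|$ and $|t|+1\le\eta|y'|$, then one step preserves the first inequality and multiplies $|y'|$ by at least $\lambda$.

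Start with $t=0$, $y''=0$, and $|y'|$ so large that $n+1\le\eta\lambda^n|y'|$ for all $n$. Then $\|x_n\|$ grows exponentially, and the shadow pairs are unbounded.

**Remark 4.6** Theorem 4.1 uses infinitely many dimensions, and we do not know whether $\alpha>1/2$ is needed when $\dim X<\infty$. We also leave open whether the whole sequence converges weakly in Corollary 3.5, and whether that corollary has a counterpart for $1<p<2$.

## 5 Finitely many sets

Let $C_1,\dots,C_m$ be nonempty bounded closed convex subsets of a real Hilbert space $\mathcal H$. Given weights $\lambda_j>0$ and $1<p<\infty$, consider the problem of minimizing

$$\varphi(x)=\sum_{j=1}^m\lambda_j\|x-P_{C_j}x\|^p.$$

For $p=2$, this is solved in [3, Section 4] by the AAR method in a product space, where it corresponds to Spingarn's method of partial inverses [17]; see also [8] for the least-squares formulation. For other exponents, we replace the weighted mean by the weighted $p$-mean. Starting from any $(x_{0,j})_j\in\mathcal H^m$, let

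$$\begin{aligned}b_{n,j}&=P_{C_j}x_{n,j},\\
c_n&=\operatorname*{argmin}_{c\in\mathcal H}\ \sum_{j=1}^m\lambda_j\|2b_{n,j}-x_{n,j}-c\|^p,\\
x_{n+1,j}&=x_{n,j}-b_{n,j}+c_n.\end{aligned}\tag{28}$$

**Corollary 5.1** *Suppose that some minimizer of $\varphi$ lies in none of the sets $C_j$. Then $(c_n)_{n\in\mathbb N}$ converges weakly to a minimizer $c$ of $\varphi$, and $b_{n,j}-c_n\to P_{C_j}c-c$ for every $j$.*

*Proof.* Give $\mathbf X=\mathcal H^m$ the norm of Example 2.3(ii), which satisfies (1). Let $\mathbf A$ be the diagonal and let $\mathbf B=C_1\times\dots\times C_m$. Then (28) is the AAR method for $(\mathbf A,\mathbf B)$. The best approximation pairs are the pairs $((c,\dots,c),(P_{C_j}c)_j)$ in which $c$ minimizes $\varphi$. By hypothesis, no component of the gap vector vanishes. The conclusion follows from Example 2.3(ii) and Theorem 3.6. ☐
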